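\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\sas}{\mathrm{S}\alpha\mathrm{S}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bx}{\mathrm{Box}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{The best possible power of large sample tests for the length of memory
of stationary symmetric stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

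\begin{document}
\maketitle

\begin{abstract}
We study the type II error of tests for long memory of a stationary symmetric
$\alpha$-stable random field on $\bbz^d$, with $\alpha\in(0,2)$ known. A positive
nonincreasing sequence $r_n$ is, at some one long memory field, an eventual lower bound
for the error of every test of asymptotic level $\beta<1$ if and only if
$\sum r_n/n<\infty$. For the alternatives of Bhattacharya and Roy whose maxima grow like
$n^{d/\alpha-\eta}$, $0<\eta<d/\alpha$, the best error attainable throughout the class is
$n^{-\alpha\eta+o(1)}$, and their test does not attain it. We also find the minimax error
over classes of alternatives defined by an unbounded growth envelope, when the level is
required uniformly over fields whose dissipative constant is bounded below and whose
marginal scale is bounded above. One test, based on medians of block maxima, has the
optimal order for all such envelopes. For slowly varying envelopes we obtain the exact
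constant.

\medskip\noindent\emph{Keywords:} Long range dependence; stationary $\sas$ random field;
conservative action; block maxima; type II error; minimax lower bound.

\noindent\emph{Mathematics Subject Classification:} 60G52; 60G60; 62M07; 62C20; 37A40.
\end{abstract}

\section{Introduction and Preliminaries}

Fix $0<\alpha<2$ and $d\ge1$. Throughout, a \emph{field} is a random field
$\X=\{X(t):t\in\bbz^d\}$ whose law is invariant under translations and whose finite linear
combinations are symmetric $\alpha$-stable ($\sas$). We reserve the letter $\Z$ for the
field of i.i.d.\ $\sas$ variables of scale one, taken independent of everything else.

Such fields have no covariances by which to measure their memory. Samorodnitsky \cite{S04}
proposed to use the growth of the maxima instead, and this was carried over to $d\ge2$ in
\cite{RS08}. We recall what is needed. By \cite{R95,R00}, every field has a representation
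\begin{equation}\label{eq:rep}
X(t)\stackrel{d}{=}\int_E f_t(s)\,M(\mathrm{d}s),\qquad t\in\bbz^d,
\end{equation}
where $M$ is an $\sas$ random measure with a $\sigma$-finite control measure $\mu$, and
the $f_t$ are generated from $f_0\in L^\alpha(\mu)$ by a nonsingular $\bbz^d$-action and a
$\pm1$-valued cocycle. The Hopf decomposition of the action splits $\X$ into independent
conservative and dissipative parts. The dissipative part is a mixed moving average: it can
be represented on a space $W\times\bbz^d$, with control measure the product of some $\mu_W$
and counting measure, and with $f_t(u,k)=f(u,k-t)$. Its size is measured by
\[
K_\X^\alpha=\int_W\max_{k\in\bbz^d}|f(u,k)|^\alpha\,\mu_W(\mathrm{d}u).
\]

Write $\Bx(n)=\{-n,\dots,n\}^d$ and $N_n=(2n+1)^d$, and put
\[
M_n=\max_{t\in\Bx(n)}|X(t)|,\qquad
B_n^\alpha=\int_E\max_{t\in\Bx(n)}|f_t|^\alpha\dd\mu,\qquad
h_n=h_n(\X)=\frac{B_n^\alpha}{N_n}.
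\]
The numbers $h_n$ depend only on the law of $\X$, and they add up when independent fields
are added. The scale of $X(0)$ is $h_0^{1/\alpha}$. By \cite[Theorems 3.1 and 4.1]{S04} and
\cite[Proposition 4.1 and Theorem 4.3]{RS08},
\begin{equation}\label{eq:limit}
h_n\to K_\X^\alpha
\qquad\text{and}\qquad
\PP(M_n^\alpha\le C_\alpha N_nv)\to\exp(-K_\X^\alpha/v),\quad v>0,
\end{equation}
where $C_\alpha=(\int_0^\infty x^{-\alpha}\sin x\dd x)^{-1}$. Thus the fields generated by
conservative actions form the class $\Theta_1=\{\X:K_\X=0\}$. Their maxima grow more slowly
than in the i.i.d.\ case, and they are said to have long memory. Let
$\Theta_0=\{\X:K_\X>0\}$.

The conservative--dissipative distinction has been studied for point processes of extremes
\cite{ReS04}, large deviations \cite{FR16}, functional limits of maxima \cite{OS15,CS20}
and $\ell^p$ functionals \cite{SS26}. For a different notion of long memory, and its effect
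on estimators, see \cite{MORS,OR}. The problem of testing
\[
H_0:\X\in\Theta_0\qquad\text{against}\qquad H_1:\X\in\Theta_1
\]
was posed by Bhattacharya and Roy \cite{BR18}. They take $U_n=N_n^{-1/\alpha}M_n$ and the
similarly normalized maximum $V_n$ over a distant translate of $\Bx([n^\varrho])$, where
$0<\varrho<1$. They reject $H_0$ when
\begin{equation}\label{eq:BR}
U_n/V_n<(\beta/(1-\beta))^{1/\alpha}.
\end{equation}
Under $H_0$ the pair $(U_n,V_n)$ converges weakly to a pair of i.i.d.\ Fr\'echet variables,
and the rejection probability tends to $\beta$. They also show that it tends to one if
\begin{equation}\label{eq:tight}
\{M_n/d_n\}\text{ and }\{d_n/M_n\}\text{ are tight},\qquad d_n=n^{d/\alpha-\eta}L(n),
\end{equation}
where $d_n$ is increasing, $0<\eta\le d/\alpha$ and $L$ is slowly varying.

The rule \eqref{eq:BR} keeps only two numbers out of about $n^d$. In classical problems the
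type II error at a fixed level decays exponentially in the number of observations
\cite[Section 3.4]{DZ}, so one may expect a far better test to exist. This leads to our
question: \emph{how fast can the power of any test for long memory tend to one?} We know of
no earlier result on this rate.

To make the question precise, call a sequence $\varphi=(\varphi_n)$ of measurable maps
$\varphi_n:\bbr^{\Bx(n)}\to[0,1]$ a \emph{test}. The value $\varphi_n(\X)$ is the
probability of rejecting $H_0$, and the maps may depend on $\alpha$. The type II error is
\[
e_n(\varphi,\X)=1-\EE\varphi_n(\X).
\]
A test has \emph{level $\beta$} if $\limsup_n\EE\varphi_n(\X)\le\beta$ for each
$\X\in\Theta_0$. This is the requirement of \cite{BR18}. For $\kappa>0$, a test has
\emph{uniform level $\beta$ above $\kappa$} if
\begin{equation}\label{eq:unif}
\limsup_{n\to\infty}\ \sup\{\EE\varphi_n(\X):K_\X^\alpha\ge\kappa,\ h_0(\X)\le\sigma\}
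\le\beta\qquad\text{for every }\sigma\in[\kappa,\infty).
\end{equation}

It turns out that exponential decay is out of reach. A stable field is a sum over the
points of a Poisson process, and in a long memory field a single point can carry an entire
i.i.d.\ stable sample. When such a point is present, the data look like a sample from a
field in $\Theta_0$. The probability of this event bounds the error of every test from
below, and we show that the resulting bounds are attained.

Several ingredients are borrowed. Fields whose kernels are i.i.d.\ under the control
measure are standard examples in \cite{S04,RS08,BR18}. Mixing conservative processes were
first obtained in \cite{RoS96}, from null recurrent Markov chains, and we use a variant of
that device. The moment estimate behind Lemma~\ref{lem:jump} comes from the proof of
\cite[Theorem 4.1]{S04}. Counting the blocks that contain an exceedance is a classical way
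of estimating the extremal index; see, for example, \cite{H93}.

Section~\ref{sec:results} describes our test and states the theorems.
Section~\ref{sec:examples} applies them to particular classes of alternatives, and
Section~\ref{sec:proofs} contains the proofs.

\section{Optimal Error Rates and a Test Based on Medians of Block Maxima}\label{sec:results}

Let $q=3^d$ and $m_j=(3^j-1)/2$, so that $\Bx(m_j)$ has side $3^j$ and contains $q^j$ sites.
Put
\[
J=J(n)=\max\{j:m_j\le n\},\qquad J_0=\lceil J/2\rceil .
\]
Then $q^J\le N_n<q^{J+1}$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of
$\Bx(m_J)$ into $q^{J-j}$ cubes of side $3^j$. The \emph{median test} with threshold
$\tau>0$ rejects $H_0$ when
\begin{equation}\label{eq:median}
\min_{J_0\le j\le J}\ \operatorname*{median}_{I\in\mathcal I_j}\
\frac{\max_{t\in I}|X(t)|^\alpha}{C_\alpha|I|}\le\tau .
\end{equation}
The threshold is allowed to depend on $n$. Our first theorem concerns the whole of
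$\Theta_1$. Mixing is meant in the sense of ergodic theory.

\begin{thm}\label{thm:all}
\begin{enumerate}
\item[(i)] Let $r_n$ be positive and nonincreasing, with $\sum r_n/n<\infty$. There is a
mixing field $\X\in\Theta_1$ such that $e_n(\varphi,\X)/r_n\to\infty$ for every test
$\varphi$ of level $\beta<1$.
\item[(ii)] For every $\X\in\Theta_1$ there are thresholds $\tau_n\to0$, depending on $\X$,
for which the median test has level $0$ and satisfies $\sum e_n(\varphi,\X)/n<\infty$.
\item[(iii)] Let $\kappa>0$ and $0<\beta<1$. The median test with
$\tau=\kappa/(16\log(4/\beta))$ has uniform level $\beta$ above $\kappa$. For every
$\X\in\Theta_1$ it satisfies $\sum e_n(\varphi,\X)/n<\infty$ and
$e_n(\varphi,\X)=o(1/\log n)$.
\end{enumerate}
\end{thm}

The field in (i) is chosen before the test, so the bound holds even for a statistician who
knows the alternative exactly. The theorem identifies the error rates that can be
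unavoidable.

\begin{cor}\label{cor:iff}
Let $0\le\beta<1$, and let $r_n$ be positive and nonincreasing. Then $\sum r_n/n<\infty$ if
and only if there is $\X\in\Theta_1$ such that every test of level $\beta$ has
$e_n(\varphi,\X)\ge r_n$ for all large $n$.
\end{cor}

\begin{proof}
If the series converges, use Theorem~\ref{thm:all}(i). Conversely, if such an $\X$ exists,
apply its property to the test given by Theorem~\ref{thm:all}(ii).
\end{proof}

We turn to the alternatives \eqref{eq:tight}, leaving out the endpoint $\eta=d/\alpha$.

\begin{thm}\label{thm:BR}
Let $d_n=n^{d/\alpha-\eta}L(n)$, where $0<\eta<d/\alpha$ and $L$ is positive and slowly
varying. Put $r_n=d_n^\alpha/n^d$.
\begin{enumerate}
\item[(i)] There is a mixing field $\X\in\Theta_1$ satisfying \eqref{eq:tight} such that
$e_n(\varphi,\X)/r_n\to\infty$ for every test $\varphi$ of level $\beta<1$.
\item[(ii)] Let $\omega_n\to\infty$. The test that rejects $H_0$ when
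$M_n\le(N_n/\omega_n)^{1/\alpha}M_1$ has level $0$. Its type II error is $O(\omega_nr_n)$ at
every field satisfying \eqref{eq:tight}.
\item[(iii)] Let $\beta,\varrho\in(0,1)$. At the field of part (i), the rule \eqref{eq:BR}
accepts $H_0$ with probability at least $c\,r_n/r_{[n^\varrho]}$, for some $c>0$ and all
large $n$.
\end{enumerate}
\end{thm}

\begin{remark}
Since $\omega_n$ may grow as slowly as we like, no gap is left between (i) and (ii). The
best error that can be guaranteed on the class \eqref{eq:tight} is $n^{-\alpha\eta+o(1)}$,
whereas the error of \eqref{eq:BR} can be $n^{-(1-\varrho)\alpha\eta+o(1)}$ or larger. The
value $\varrho=0.65$ recommended in \cite{BR18} therefore gives at most $35\%$ of the
optimal exponent. On the other hand, the test in (ii) is again a ratio of two block maxima,
so statistics of this kind are enough to reach the optimal rate. These comparisons are
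asymptotic, and they do not concern the accuracy of the level for a given $n$.
\end{remark}

Finally we ask for power that is uniform over a class of alternatives. Call
$\psi:\{0,1,\dots\}\to(0,\infty)$ an \emph{envelope} if $\psi(m)\to0$ and $N_m\psi(m)$ is
nondecreasing and unbounded. The monotonicity is natural, because $N_mh_m=B_m^\alpha$ is
nondecreasing. Define
\[
\Theta_1(\psi)=\{\X:h_m(\X)\le\psi(m)\text{ for all }m\ge0\}\subset\Theta_1,\qquad
e_n(\varphi,\psi)=\sup_{\X\in\Theta_1(\psi)}e_n(\varphi,\X),
\]
and
\begin{equation}\label{eq:psistar}
\psi^*(n)=\min_{0\le m\le n}\ \frac{\psi(m)}{1+\log(N_n/N_m)} .
\end{equation}

\begin{thm}\label{thm:minimax}
Let $\psi$ be an envelope, $\kappa>0$ and $0<\beta<1$. Let $\mathcal T$ be the set of tests
of uniform level $\beta$ above $\kappa$.
\begin{enumerate}
\item[(i)] There are $c,C\in(0,\infty)$, depending only on $\alpha$, $d$ and $\beta$, such
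that
\[
\liminf_{n\to\infty}\frac{e_n(\varphi,\psi)}{\psi^*(n)}\ge\frac c\kappa
\quad\text{for all }\varphi\in\mathcal T,\qquad
\limsup_{n\to\infty}\frac{e_n(\varphi^{\mathrm{med}},\psi)}{\psi^*(n)}\le\frac C\kappa .
\]
Here $\varphi^{\mathrm{med}}\in\mathcal T$ is the test of Theorem~\ref{thm:all}(iii), which
does not depend on $\psi$.
\item[(ii)] If $\psi$ is slowly varying, then
\[
\inf_{\varphi\in\mathcal T}\liminf_{n\to\infty}\frac{e_n(\varphi,\psi)}{\psi^*(n)}
=\inf_{\varphi\in\mathcal T}\limsup_{n\to\infty}\frac{e_n(\varphi,\psi)}{\psi^*(n)}
=\frac{1-\beta}{\kappa}.
\]
\end{enumerate}
\end{thm}

The lower bounds in Theorem~\ref{thm:minimax} remain true if \eqref{eq:unif} is required
only for finitely dependent fields; see Remark~\ref{rem:finite}.

\section{Some Classes of Alternatives}\label{sec:examples}

\begin{example}
Let $\psi(m)=N_m^{-a}$ with $0<a<1$. The function $e^{ax}/(1+x)$ is smallest at $1+x=1/a$,
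so
\[
\psi^*(n)\sim ae^{1-a}N_n^{-a}.
\]
The minimax error is of the same order as $\psi(n)$.
\end{example}

\begin{example}\label{ex:log}
Let $\psi(m)=(a+\log N_m)^{-a}$ with $a>0$. The minimum in \eqref{eq:psistar} is attained
where $\log N_m\sim\frac{a}{1+a}\log N_n$. By Theorem~\ref{thm:minimax}(ii), the minimax
error is asymptotically
\[
\frac{1-\beta}{\kappa}\cdot\frac{(1+a)^{1+a}}{a^a}\cdot\frac1{(\log N_n)^{1+a}} .
\]
This is smaller than $\psi(n)$ by a factor of order $\log n$.
\end{example}

\begin{example}
Let $\psi$ be a nonincreasing envelope. Restrict $\psi(n)^{1/\alpha}\Z$ to $\Bx(n)$ and
extend it periodically. The resulting field has $B_m^\alpha=\psi(n)\min(N_m,N_n)$, so it
lies in $\Theta_1(\psi)$, although it is i.i.d.\ on $\Bx(n)$. Hence the restriction
$K_\X^\alpha\ge\kappa$ in \eqref{eq:unif} cannot be weakened to $K_\X>0$. If it were, the
smallest power over $\Theta_1(\psi)$ would be at most $\beta+o(1)$.

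The same field shows that one maximum does not always suffice. If a test in $\mathcal T$
has rejection region $\{M_n\le u_n\}$, then $u_n^\alpha=O(N_n)$ by \eqref{eq:limit}. Its
error at the periodic field is therefore at least a constant multiple of $\psi(n)$. In
Example~\ref{ex:log}, the median test improves on every such test by a factor of order at
least $\log n$.
\end{example}

\begin{example}\label{ex:trunc}
For $v>0$ let $Z^{[v]}(t)=Z(t)\one\{|Z(t)|^\alpha\le C_\alpha v\}$. For $w>0$, let
$\X^{w,v}$ be given by \eqref{eq:rep} with
\[
E=\bbr^{\bbz^d},\qquad \mu=C_\alpha^{-1}w\,\Law(\Z^{[v]}),\qquad f_t(g)=g(t).
\]
The sequence $B_n$ is bounded, so $\X^{w,v}\in\Theta_1$. Up to a scale factor, this field
belongs to the family in the second example of \cite[Section 3]{BR18}. There the
coordinates are taken Pareto or normal, while here they are truncated stable. With $v$ a
large multiple of $N_n$, these fields give the lower bounds in Theorem~\ref{thm:minimax}.
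\end{example}

\section{Proofs of Theorems \ref{thm:all}, \ref{thm:BR} and \ref{thm:minimax}}\label{sec:proofs}

We write $a_j=h_{m_j}$. A cube of side $3^{j+1}$ is a union of $q$ cubes of side $3^j$, so
$a_j$ is nonincreasing. Since $B_n$ is nondecreasing, it follows that
\begin{equation}\label{eq:ah}
q^{-1}a_{J(n)}\le h_n\le q\,a_{J(n)} .
\end{equation}
We abbreviate $\br{x}=|x|^\alpha/C_\alpha$. The notation $x_n\asymp y_n$ means that
$x_n/y_n$ stays between two positive constants.

\subsection{Preliminary lemmas}

Let $\nu$ be the symmetric measure on $\bbr\setminus\{0\}$ with
$\nu(|x|^\alpha>v)=C_\alpha/v$. Let $\Pi$ be a Poisson process with intensity
$Q=\nu\otimes\mu$. We realize \eqref{eq:rep} as
\[
X(t)=\lim_{\delta\downarrow0}\sum_{(x,s)\in\Pi}xf_t(s)\one\{|xf_t(s)|>\delta\};
\]
see \cite[Sections 3.10--3.12]{ST}. For measurable $G\ge0$ on $E$,
\begin{equation}\label{eq:hom}
Q\{(x,s):\br{x}G(s)>v\}=v^{-1}\int_EG\dd\mu,\qquad v>0.
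\end{equation}
For a finite set $I\subset\bbz^d$ and a point $p=(x,s)$, put
\[
\xi(I)=\max_{t\in I}\br{X(t)},\qquad y_I(p)=\max_{t\in I}\br{xf_t(s)},\qquad
Y(I)=\max_{p\in\Pi}y_I(p).
\]
If $I$ is a cube of side $3^j$, then \eqref{eq:hom} gives $Q(y_I>v)=q^ja_j/v$.

Let $\Gamma_i$ be the arrival times of a unit rate Poisson process, and let $\varepsilon_i$
be independent random signs. For $b\ge2$ and an integer $k\ge b/\alpha$, the inequalities
of Khinchine and Minkowski give
\begin{equation}\label{eq:moment}
\Big\|\sum_{i>k}\varepsilon_i\Gamma_i^{-1/\alpha}\Big\|_{L^b}^2
\le C(b)\sum_{i>k}\big(\EE\Gamma_i^{-b/\alpha}\big)^{2/b}<\infty ,
\end{equation}
because $\EE\Gamma_i^{-b/\alpha}=\Gamma(i-b/\alpha)/\Gamma(i)\sim i^{-b/\alpha}$.

\begin{lem}\label{lem:jump}
(a) There are random variables $R(I)\ge0$ and a constant $c_1=c_1(\alpha)$ such that
\[
\PP(R(I)>v)\le c_1|I|\,h_0^2\,v^{-2},\qquad v>0,
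\]
and $\xi(I)\le2Y(I)+2R(I)$. For each $\epsilon>0$ there is also
$c_\epsilon=c_\epsilon(\alpha)\ge1$ such that $\xi(I)\le(1+\epsilon)Y(I)+c_\epsilon R(I)$.
The last two inequalities remain true with $\xi$ and $Y$ exchanged.

(b) Let $K_\X>0$, and represent the dissipative part of $\X$ as a mixed moving average. Then
there are i.i.d.\ variables $F_t$ with $\PP(F_t\le v)=\exp(-K_\X^\alpha/v)$ such that
$Y(I)\ge F(I):=\max_{t\in I}F_t$ for all $I$.
\end{lem}

\begin{proof}
(a) For fixed $t$, arrange the nonzero terms $xf_t(s)$ by decreasing absolute value. They
are distributed as the sequence $(C_\alpha h_0)^{1/\alpha}\varepsilon_i\Gamma_i^{-1/\alpha}$.
Let $\tilde X(t)$ be $X(t)$ minus its largest term, and put
$R(I)=\max_{t\in I}\br{\tilde X(t)}$. Then
\[
|\xi(I)^{1/\alpha}-Y(I)^{1/\alpha}|\le R(I)^{1/\alpha},
\]
which implies the stated comparisons. With $k=\lceil4/\alpha\rceil$,
\[
\Big|\sum_{i\ge2}\varepsilon_i\Gamma_i^{-1/\alpha}\Big|
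\le k\Gamma_2^{-1/\alpha}+\Big|\sum_{i>k}\varepsilon_i\Gamma_i^{-1/\alpha}\Big| .
\]
We have $\PP(\Gamma_2^{-1}>v)\le v^{-2}$, and the last sum is in $L^4\subset L^{2\alpha}$ by
\eqref{eq:moment}. Hence $\PP(\br{\tilde X(t)}>v)\le c_1h_0^2v^{-2}$. Now sum over $t\in I$.

(b) Choose measurably a site $k(u)$ at which $|f(u,\cdot)|$ is largest. Let $F_t$ be the
maximum of $\br{xf(u,k(u))}$ over the points $(x,u,k)$ of $\Pi$ with $k=t+k(u)$. Different
sites $t$ use disjoint parts of the space, so the $F_t$ are independent. Their law follows
from \eqref{eq:hom}, and $F_t\le Y(\{t\})$ by construction.
\end{proof}

All our lower bounds come from the next lemma.

\begin{lem}\label{lem:mecke}
Let $E_0\subset E$ have $w=C_\alpha\mu(E_0)\in(0,\infty)$. Suppose that the law of
$(f_t)_{t\in\Bx(n)}$ under $\mu(\cdot\cap E_0)/\mu(E_0)$ is within total variation distance
$\delta$ of the law of $(Z(t))_{t\in\Bx(n)}$. Then, for every test and all
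$0<\kappa<\kappa'\le\infty$,
\[
e_n(\varphi,\X)\ge
w\int_\kappa^{\kappa'}\big(1-\delta-\EE\varphi_n(\X+v^{1/\alpha}\Z)\big)\frac{\mathrm{d}v}{v^2}
-\frac{w^2}{2\kappa^2}.
\]
\end{lem}

\begin{proof}
Let $P$ be the number of points of $\Pi$ in $A=\{\kappa\le|x|^\alpha<\kappa'\}\times E_0$.
It is Poisson with mean at most $w/\kappa$. Since $1-\varphi_n$ takes values in $[0,1]$,
\[
1-\varphi_n(\X)\ge P\,(1-\varphi_n(\X))-P(P-1)/2,
\]
and $\EE P(P-1)\le w^2/\kappa^2$. The Mecke equation \cite[Theorem 4.1]{LP} states that
$\EE\sum_{p\in\Pi}G(p,\Pi)=\int\EE G(p,\Pi+\delta_p)\,Q(\mathrm{d}p)$ for measurable
$G\ge0$. Adding the point $(x,s)$ to $\Pi$ adds $xf_t(s)$ to $X(t)$. Therefore
\[
\EE\big[P\,(1-\varphi_n(\X))\big]
=\int_A\big(1-\EE\varphi_n(\X+xf_\cdot(s))\big)\,\nu(\mathrm{d}x)\,\mu(\mathrm{d}s).
\]
For fixed $x$, the integral over $s$ is at least $\mu(E_0)(1-\delta-\EE\varphi_n(\X+x\Z))$.
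Finally, $\Z$ is symmetric, and the image of $\nu$ under $x\mapsto|x|^\alpha$ has density
$C_\alpha v^{-2}$.
\end{proof}

We also need to know how much the kernels of Example~\ref{ex:trunc} contribute to $h_m$.
For a set $I$ of $N$ sites put
\[
D(N,v)=N^{-1}\,\EE\max_{t\in I}\br{Z^{[v]}(t)} .
\]
By \cite[Property 1.2.15]{ST}, $u\,\PP(\br{Z(0)}>u)\to1$ as $u\to\infty$. In particular
$\PP(\br{Z(0)}>u)\le c_2/u$ for all $u>0$, where $c_2=c_2(\alpha)$. For $v\ge N$ we have
$D(N,v)\le1+\int_N^v\PP(\br{Z(0)}>u)\dd u$. So for each $\epsilon>0$ there is
$c'_\epsilon=c'_\epsilon(\alpha)$ such that
\begin{equation}\label{eq:D}
D(N,v)\le v/N\quad\text{for all }v,\qquad
D(N,v)\le c'_\epsilon+(1+\epsilon)\log(v/N)\quad\text{for }v\ge N.
\end{equation}
Moreover $\liminf_ND(N,N)>0$. Indeed, the probability that $\br{Z(t)}\in(N/2,N]$ for some
$t\in I$ tends to $1-e^{-1}$.

\subsection{A mixing field that imitates i.i.d.\ noise on every box}

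\begin{prop}\label{prop:field}
Let $(w_j)_{j\ge0}$ be positive, nonincreasing and summable, with $\inf_jw_{j+1}/w_j>0$.
There is a mixing field $\X\in\Theta_1$ with the following properties.
\begin{enumerate}
\item[(a)] For each $\delta>0$ there is an integer $j_1\ge1$ such that, for every $n$, the
hypothesis of Lemma~\ref{lem:mecke} holds with $w=w_{J(n)+j_1}$.
\item[(b)] Every test of level $\beta<1$ has $e_n(\varphi,\X)/w_{J(n)}\to\infty$.
\item[(c)] If $w_{j+1}/w_j$ converges to a limit in $(1/q,1)$, then $a_j\asymp w_j$.
\end{enumerate}
\end{prop}

\begin{proof}
We superpose the fields of Example~\ref{ex:trunc} with $v=q^j$. To obtain mixing, we
restrict each kernel to a level set of a random function that changes slowly.

\emph{The level sets.} Independently for each $l\ge0$, partition $\bbz^d$ by a uniformly
shifted grid of cubes of side $3^l$, and give the cubes i.i.d.\ fair labels in $\{0,1\}$.
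Let $\chi_l(t)$ be the label of the cube containing $t$. Then $\chi_l$ is stationary, and
for a cube $I$ of side $3^i$,
\begin{equation}\label{eq:grid}
\PP(\chi_l\text{ is not constant on }I)\le d\,3^{i-l}.
\end{equation}
By the Borel--Cantelli lemma, the sum
\[
G_j(t)=\sum_{l\ge j}(\chi_l(t)-\chi_l(0))
\]
has almost surely finitely many nonzero terms. The random function $G_j$ has stationary
increments. Hence the $\sigma$-finite measure
$\Lambda_j=\sum_{z\in\bbz}\Law(z+G_j)$ on $\bbz^{\bbz^d}$ is shift invariant. Its
restriction to $\{\gamma:\gamma(0)=0\}$ is the law of $G_j$. By \eqref{eq:grid}, the number
$|G_j(I)|$ of values taken on a cube $I$ of side $3^i$ satisfies
\begin{equation}\label{eq:range}
\EE|G_j(I)|\le1+\sum_{l\ge j}\min(1,d\,3^{i-l})\le1+2d+(i-j)_+ .
\end{equation}
The terms of $G_j(t)$ are independent, and those with $3^l\le\|t\|_\infty$ are differences
of two independent fair labels. Thus
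\begin{equation}\label{eq:return}
\PP(G_j(t)=0)\to0\qquad\text{as }\|t\|_\infty\to\infty .
\end{equation}

\emph{The field.} Let $E=\{0,1,\dots\}\times\bbr^{\bbz^d}\times\bbz^{\bbz^d}$, and define
\[
\mu=C_\alpha^{-1}\sum_{j\ge0}(w_j-w_{j+1})\;\delta_j\otimes\Law(\Z^{[q^j]})\otimes\Lambda_j,
\qquad f_t(j,g,\gamma)=g(t)\one\{\gamma(t)=0\}.
\]
Shifting $g$ and $\gamma$ together is a $\bbz^d$-action that preserves $\mu$ and generates
the $f_t$ from $f_0$. For a cube $I$, the sum
\[
\sum_{z\in\bbz}\max_{t\in I}\big(\br{g(t)}\one\{z+G_j(t)=0\}\big)
\]
lies between $\max_I\br{g(t)}$ and $|G_j(I)|\max_I\br{g(t)}$. We use \eqref{eq:D},
\eqref{eq:range} and the identity
$\sum_{j\ge i}(w_j-w_{j+1})(1+j-i)=\sum_{j\ge i}w_j$. They give, with $C=C(\alpha,d)$,
\begin{equation}\label{eq:ai}
(w_i-w_{i+1})D(q^i,q^i)\le a_i\le C\sum_{j\ge i}w_j+C\sum_{j<i}(1+i-j)\,q^{j-i}w_j .
\end{equation}
The case $i=0$ shows that $f_0\in L^\alpha(\mu)$, so \eqref{eq:rep} defines a field $\X$.
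The right side of \eqref{eq:ai} tends to zero, so $\X\in\Theta_1$ by \eqref{eq:limit}. Under
the assumption in (c), both sides of \eqref{eq:ai} are of order $w_i$ for large $i$. This
proves (c).

\emph{Mixing.} Let $H$ and $H'$ be finite linear combinations of the kernels, and let $H'_t$
be the shift of $H'$ by $t$. By \eqref{eq:return} and dominated convergence in $j$, we have
$\mu(HH'_t\ne0)\to0$ as $\|t\|_\infty\to\infty$. Since the shifts preserve $\mu$,
\[
\Big|\int\big(|H+H'_t|^\alpha-|H|^\alpha-|H'_t|^\alpha\big)\dd\mu\Big|
\le\int_{\{HH'_t\ne0\}}\big(|H|^\alpha+|H'_t|^\alpha\big)\dd\mu\to0 .
\]
So the joint characteristic function of the restrictions of $\X$ to a finite set $I$ and to
$I+t$ factorizes in the limit. Bounded continuous functions of finitely many coordinates are
dense in $L^2$ of the law of $\X$, and mixing follows.

\emph{Proof of (a).} Take $E_0=\{j\ge J+j_1,\ \gamma(0)=0\}$, so that
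$C_\alpha\mu(E_0)=w_{J+j_1}$. Given $j$, the kernel on $E_0$ is distributed as
$Z^{[q^j]}(t)\one\{G_j(t)=0\}$. The side of $\Bx(n)$ is less than $3^{J+1}$. So the kernel
agrees with $\Z$ on $\Bx(n)$, except on an event of probability at most
\[
c_2q^{J+1-j}+d\sum_{l\ge j}3^{J+1-l}\le(c_2+2d)\,3^{1-j_1}.
\]
This is at most $\delta$ if $j_1$ is large.

\emph{Proof of (b).} Take $\delta=(1-\beta)/2$ in (a). For each $v>0$, the field
$\X+v^{1/\alpha}\Z$ has $K^\alpha=v$ and so belongs to $\Theta_0$. Lemma~\ref{lem:mecke}
with $\kappa'=\infty$ and Fatou's lemma give
\[
\liminf_{n\to\infty}\frac{e_n(\varphi,\X)}{w_{J+j_1}}\ge\frac{1-\beta}{2\kappa}.
\]
Here $\kappa>0$ is arbitrary, and $w_{J+j_1}\asymp w_J$.
\end{proof}

\subsection{Error bounds for the median test}

\begin{prop}\label{prop:median}
Let $\varphi_n$ be the indicator of the event \eqref{eq:median}.
\begin{enumerate}
\item[(a)] If $K_\X>0$, then
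$\EE\varphi_n(\X)\le4\exp(-K_\X^\alpha/(16\tau))+6c_1h_0^2\tau^{-2}q^{-J_0}$.
\item[(b)] Suppose that $a_{J_0}\le\tau/32$. Put $\Delta_i=a_i-a_{i+1}$ for $i<J$, and
$\Delta_J=a_J$. Then, for all $j,l\in[J_0,J]$,
\begin{align}
e_n(\varphi,\X)&\le\frac{512}{\tau}\sum_{i=j}^Jq^{j-i}\Delta_i
+\frac{64c_1h_0^2}{\tau^2q^j},\label{eq:local}\\
e_n(\varphi,\X)&\le\frac1{J-l+1}\Big(\frac{768\,a_l}{\tau}
+\frac{96c_1h_0^2}{\tau^2q^l}\Big).\label{eq:avg}
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
(a) Suppose that the median at scale $j$ is at most $\tau$. Then at least half of the
$k=q^{J-j}$ cubes of $\mathcal I_j$ have $\xi(I)\le\tau q^j$. By Lemma~\ref{lem:jump},
either at least $k/4$ cubes have $R(I)>\tau q^j$, or at least $k/4$ cubes have
$F(I)\le4\tau q^j$.

By Markov's inequality, the first event has probability at most $4c_1h_0^2\tau^{-2}q^{-j}$.
Summing over $j\ge J_0$ gives the second term in (a). The $F(I)$ are independent, so the
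second event has probability at most $(2\theta)^k$, where
$\theta=\exp(-K_\X^\alpha/(16\tau))$. We may assume that $4\theta\le1$. Different scales
have different values of $k$, and $\sum_{k\ge1}(2\theta)^k\le4\theta$.

(b) Fix $j$ and put $v=\tau q^j/4$. If the test accepts, then at least half of the cubes of
$\mathcal I_j$ have $\xi(I)>4v$. So either at least a quarter of them have $R(I)>v$, or at
least a quarter have $Y(I)>v$. Markov's inequality bounds the probability of the first event
by the last term of \eqref{eq:local}.

To treat the second event, we count the exceedances of a single Poisson point at all the
coarser scales. For $j\le i\le J$ put
\[
b_i(p)=q^{j-J}\,\#\{I\in\mathcal I_i:y_I(p)>v\},
\]
and let $b_{J+1}=0$. Then
\[
b_{i+1}\le b_i\le q^{j-i}\qquad\text{and}\qquad\int b_i\dd Q=4a_i/\tau,\qquad j\le i\le J.
\]
The second event implies that $\Sigma:=\sum_{p\in\Pi}b_j(p)\ge1/4$, whereas
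$\EE\Sigma=4a_j/\tau\le1/8$. Moreover,
\[
\operatorname{Var}\Sigma=\int b_j^2\dd Q=\sum_{i=j}^J\int(b_i^2-b_{i+1}^2)\dd Q
\le\sum_{i=j}^J2q^{j-i}\int(b_i-b_{i+1})\dd Q=\frac8\tau\sum_{i=j}^Jq^{j-i}\Delta_i .
\]
Chebyshev's inequality now gives \eqref{eq:local}. To get \eqref{eq:avg}, average
\eqref{eq:local} over $j=l,\dots,J$, using $\sum_{k\ge0}q^{-k}\le3/2$ and
$\sum_{i=l}^J\Delta_i=a_l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

(i) Put $r_0=r_1$. Since $r_n$ is nonincreasing, the condensation test gives
$\sum_jr_{m_j}<\infty$. Let $w_j=\max_{0\le i\le j}2^{i-j}r_{m_i}$. This sequence is
summable, and $w_{j+1}=\max(w_j/2,r_{m_{j+1}})$ lies in $[w_j/2,w_j]$. Also
$w_{J(n)}\ge r_n$. Now apply Proposition~\ref{prop:field}(b).

(ii) Let $\X\in\Theta_1$, so that $a_j\downarrow0$. Put
\[
s_J=\sum_{i\ge J_0}q^{J_0-i}(a_i-a_{i+1})+q^{J_0-J}+q^{-J_0}.
\]
Each value of $J_0$ arises from at most two values of $J$, and $\sum_i(a_i-a_{i+1})=a_0$.
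Hence $\sum_Js_J<\infty$. Choose $\tau(J)\in(0,1]$ tending to zero so slowly that
$\sum_Js_J/\tau(J)^2<\infty$ and $a_{J_0}\le\tau(J)/32$ for all large $J$. Use the
thresholds $\tau_n=\tau(J(n))$.

Since $q^{-J_0}/\tau(J)^2\to0$, Proposition~\ref{prop:median}(a) shows that the level is
$0$. By \eqref{eq:local} with $j=J_0$, we have $e_n(\varphi,\X)=O(s_J/\tau(J)^2)$. For each
$J\ge1$, the sum of $1/n$ over $\{n:J(n)=J\}$ is at most $3$. Thus
$\sum e_n(\varphi,\X)/n<\infty$.

(iii) The level follows from Proposition~\ref{prop:median}(a). The series converges by the
argument in (ii), now with a constant threshold. Finally, \eqref{eq:avg} with $l=J_0$ gives
$e_n(\varphi,\X)=o(1/J)=o(1/\log n)$. \qed

\subsection{Proof of Theorem \ref{thm:BR}}

(i) The sequence $r_n$ is regularly varying with index $-\alpha\eta\in(-d,0)$. Therefore
$r_{m_{j+1}}/r_{m_j}\to3^{-\alpha\eta}\in(1/q,1)$. Apply Proposition~\ref{prop:field} with
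$w_j=r_{m_{\max(j,j_0)}}$, where $j_0$ is so large that $w_j$ is nonincreasing. By regular
variation, part (c) of the proposition and \eqref{eq:ah},
\[
r_n\asymp w_{J(n)}\asymp h_n,\qquad\text{and hence}\qquad B_n\asymp d_n .
\]
Part (b) gives the bound on the error. It remains to check \eqref{eq:tight}.

Choose $b\ge2$ with $N_n^{1/b}=o(d_n)$, and an integer $k\ge b/\alpha$. Let $\hat X(t)$ be
$X(t)$ minus its $k$ largest terms. Then
\[
M_n\le k\,(C_\alpha Y(\Bx(n)))^{1/\alpha}+\max_{t\in\Bx(n)}|\hat X(t)| .
\]
By \eqref{eq:hom}, the law of $Y(\Bx(n))/B_n^\alpha$ does not depend on $n$. By
\eqref{eq:moment}, the last term has $L^b$ norm $O(N_n^{1/b})$. Hence $M_n/d_n$ is tight.

For the reciprocal we use the conditionally Gaussian series of
\cite[Sections 3.10 and 3.11]{ST}. On $\Bx(n)$, the field has the law of
\[
c(\alpha)B_n\sum_{i\ge1}\zeta_i\Gamma_i^{-1/\alpha}W_i(t).
\]
Here the $\zeta_i$ are i.i.d.\ standard normal, the $W_i$ are i.i.d.\ with
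$\max_{t\in\Bx(n)}|W_i(t)|=1$, and the three sequences are independent. Condition on
$(\Gamma_i)$ and $(W_i)$. At a site where $|W_1(t)|=1$, the series is centered normal with
standard deviation at least $c(\alpha)B_n\Gamma_1^{-1/\alpha}$. So
$\PP(M_n\le\epsilon B_n)\le\epsilon\,\EE\Gamma_1^{1/\alpha}/c(\alpha)$, and $d_n/M_n$ is
tight.

(ii) The level is $0$ by \eqref{eq:limit}, because $M_1^\alpha/\omega_n\to0$ almost surely.
Now let $\X$ satisfy \eqref{eq:tight}, and choose $\lambda$ such that
$\PP(M_n>\lambda d_n)\le1/4$ for all $n$. L\'evy's inequality \cite[Proposition 2.3]{LT}
states that $\PP(\max_i\|W_i\|>u)\le2\PP(\|\sum_iW_i\|>u)$ for independent symmetric random
vectors $W_i$. Apply it to $k$ independent copies of $\X$, whose sum has the law of
$k^{1/\alpha}\X$. We get $\PP(M_n\le\lambda k^{1/\alpha}d_n)^k\ge1/2$, so that
$\PP(M_n>\lambda k^{1/\alpha}d_n)\le1/k$. Consequently
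\begin{equation}\label{eq:tail}
\PP(M_n>u)\le2(\lambda d_n/u)^\alpha,\qquad u>0 .
\end{equation}

For some $t\in\Bx(1)$ the kernels $f_0$ and $f_t$ are linearly independent. Otherwise
stationarity would give $M_n=|X(0)|$ for all $n$, and $d_n/M_n$ would not be tight. For this
$t$ the pair $(X(0),X(t))$ has an integrable characteristic function, and hence a bounded
density.

Let $\X'$ and $\X''$ be independent copies of $\X$, and put $u_n=(N_n/\omega_n)^{1/\alpha}$.
The test is scale invariant, so we may compute its error at $\X'+\X''$. Using first the
symmetry between the two copies, and then the bounded density conditionally on $\X'$, we
obtain
\[
e_n(\varphi,\X)\le2\,\PP\big(M_1(\X'+\X'')<2M_n(\X')/u_n\big)
\le C(\X)\,\EE\min\big(1,M_n^2/u_n^2\big).
\]
By \eqref{eq:tail} and $\alpha<2$, the right side is
$O(d_n^\alpha/u_n^\alpha)=O(\omega_nr_n)$.

(iii) The rule \eqref{eq:BR} uses only the observations in $\Bx(4n)$, since the second block
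of \cite{BR18} is centered at $(2n+[n^\varrho],0,\dots,0)$. Let $\delta=(1-\beta)/3$ and
$\kappa_n=Ar_{[n^\varrho]}$, with $A$ to be chosen. For every $v\ge\kappa_n$,
\[
\frac{U_n(\X+v^{1/\alpha}\Z)}{V_n(\X+v^{1/\alpha}\Z)}\ge
\frac{U_n(\Z)-\kappa_n^{-1/\alpha}U_n(\X)}{V_n(\Z)+\kappa_n^{-1/\alpha}V_n(\X)} .
\]
We have $r_n/r_{[n^\varrho]}\to0$. So, by \eqref{eq:tight}, $\kappa_n^{-1/\alpha}U_n(\X)\to0$
in probability. Also $\kappa_n^{-1/\alpha}V_n(\X)$ is $A^{-1/\alpha}$ times a tight sequence
that does not depend on $A$. The pair $(U_n(\Z),V_n(\Z))$ converges weakly to a pair of
i.i.d.\ Fr\'echet variables, whose ratio has a continuous law and satisfies \eqref{eq:BR}
with probability $\beta$.

Hence we can fix $A$ such that, for all large $n$ and all $v\ge\kappa_n$, the rule rejects
$\X+v^{1/\alpha}\Z$ with probability at most $\beta+\delta$. Apply
Proposition~\ref{prop:field}(a) and Lemma~\ref{lem:mecke} on $\Bx(4n)$, where
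$w=w_{J(4n)+j_1}\asymp r_n$. They show that the rule accepts $\X$ with probability at least
$\delta w/\kappa_n-w^2/(2\kappa_n^2)$. Since $w/\kappa_n\asymp r_n/r_{[n^\varrho]}\to0$, the
claim follows. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $m^*=m^*(n)$ attain the minimum in \eqref{eq:psistar}. For each fixed $m$ we have
$\limsup_n\psi^*(n)\log N_n\le\psi(m)$, and so $\psi^*(n)\log N_n\to0$. It follows that
$\psi(m^*)\to0$ and $m^*\to\infty$. If $\psi$ is slowly varying, then in addition
\begin{equation}\label{eq:slow}
\psi^*(n)=o(\psi(n))\qquad\text{and}\qquad n/m^*\to\infty .
\end{equation}
For the first statement, take $m=[n/A]$ in \eqref{eq:psistar} with $A$ arbitrarily large.
For the second, note that the uniform convergence theorem for slowly varying functions would
give $\psi^*(n)\asymp\psi(n)$ along any subsequence on which $n/m^*$ is bounded.

\medskip\noindent\emph{Lower bounds.}
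Fix $A\ge1$ and $\kappa'\in(\kappa,\infty)$. Let $\X_n=\X^{w,AN_n}$ be the field of
Example~\ref{ex:trunc}, where $w=w(n)\to0$ will be chosen below. We have
$h_m(\X_n)=wD(N_m,AN_n)$, and Lemma~\ref{lem:mecke} applies with $E_0=E$ and $\delta=c_2/A$.

Suppose that $\X_n\in\Theta_1(\psi)$ for all large $n$. For $\kappa\le v\le\kappa'$, the
field $\X_n+v^{1/\alpha}\Z$ has $K^\alpha=v$ and $h_0\le\psi(0)+\kappa'$. So \eqref{eq:unif}
gives, for every $\varphi\in\mathcal T$,
\begin{equation}\label{eq:lb}
\liminf_{n\to\infty}\frac{e_n(\varphi,\psi)}{w(n)}
\ge\Big(1-\beta-\frac{c_2}A\Big)\Big(\frac1\kappa-\frac1{\kappa'}\Big).
\end{equation}

For (i), take $A=\max(1,2c_2/(1-\beta))$ and $\kappa'=2\kappa$. By \eqref{eq:D} there is
$A'\ge A$, depending only on $\alpha$ and $\beta$, such that
$D(N_m,AN_n)\le A'(1+\log(N_n/N_m))$ for $m\le n$. Put $w=\psi^*(n)/A'$. Then
$h_m(\X_n)\le\psi(m)$ for $m\le n$, by \eqref{eq:psistar}. For $m>n$,
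\[
N_mh_m(\X_n)\le wAN_n\le N_n\psi(n)\le N_m\psi(m).
\]
Thus $\X_n\in\Theta_1(\psi)$, and \eqref{eq:lb} gives the lower bound in (i).

For (ii), let $A\ge1$ and $\epsilon>0$ be arbitrary, and put $w=\psi^*(n)/(1+2\epsilon)$. By
\eqref{eq:D} there is $A''>1$, not depending on $n$, such that
\[
D(N_m,AN_n)\le(1+2\epsilon)\log(N_n/N_m)\qquad\text{whenever }N_m\le N_n/A''.
\]
For these $m$ we get $h_m(\X_n)\le\psi(m)$. For the remaining $m$, the monotonicity of
$N_m\psi(m)$ and slow variation give $N_m\psi(m)\ge(1-o(1))N_n\psi(n)/A''$, uniformly in
$m$. On the other hand, $N_mh_m(\X_n)\le wAN_n=o(N_n\psi(n))$ by \eqref{eq:slow}. So
$\X_n\in\Theta_1(\psi)$ for large $n$. Letting $A,\kappa'\to\infty$ and $\epsilon\to0$ in
\eqref{eq:lb} gives the lower bound $(1-\beta)/\kappa$.

\medskip\noindent\emph{Upper bound in (i).}
For large $n$, every $\X\in\Theta_1(\psi)$ has $a_{J_0}\le\psi(m_{J_0})\le\tau/32$. Let
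$i=J(m^*)$, and use \eqref{eq:avg} with $l=\max(i,J_0)$. By \eqref{eq:ah},
$a_l\le a_i\le q\psi(m^*)$. Next, $q^{-l}\le q/N_{m^*}=o(\psi(m^*))$, because
$m^*\to\infty$ and $N_m\psi(m)\to\infty$. Finally,
\[
J-l+1\ge\frac{J-i+1}2\ge\frac{1+\log(N_n/N_{m^*})}{4\log q}.
\]
Since $h_0\le\psi(0)$, we conclude that
\[
\limsup_{n\to\infty}\frac{e_n(\varphi^{\mathrm{med}},\psi)}{\psi^*(n)}
\le\frac{3072\,q\log q}{\tau},\qquad\text{where }\tau=\frac{\kappa}{16\log(4/\beta)}.
\]

\medskip\noindent\emph{Upper bound in (ii).}
Here we replace the median by a truncated mean. Put $j=J(m^*)$ and $k=q^{J-j}$. By
\eqref{eq:slow} and slow variation,
\begin{equation}\label{eq:jk}
j\to\infty,\qquad k\to\infty,\qquad\psi(m_j)/\log k\sim\psi^*(n).
\end{equation}
For a nonnegative array $u=(u(I))_{I\in\mathcal I_j}$ define
\[
S(u)=\frac1k\sum_{I\in\mathcal I_j}\min\big(q^{-j}u(I),k\big).
\]
Fix $0<\epsilon<1/6$. Let $\varphi_n=1$ if $S(\xi)<(1-3\epsilon)\kappa\log k$, and let
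$\varphi_n=\beta$ otherwise.

Lemma~\ref{lem:jump}(a) gives $S(\xi)\le(1+\epsilon)S(Y)+c_\epsilon S(R)$, and the same with
$\xi$ and $Y$ exchanged. It also gives
\[
\EE(S(R)-1)_+\le\max_{I\in\mathcal I_j}\int_1^\infty\PP(R(I)>q^jv)\dd v\le c_1h_0^2q^{-j}.
\]
Let $\mathcal B_n=\{c_\epsilon S(R)>\epsilon\kappa\log k\}$. Uniformly over fields with
bounded $h_0$,
\begin{equation}\label{eq:bad}
\PP(\mathcal B_n)=O(q^{-j}/\log k)=o(\psi^*(n)),
\end{equation}
by \eqref{eq:jk} and because $q^j\psi(m_j)\to\infty$.

Suppose first that $K_\X^\alpha\ge\kappa$. The variables $\kappa K_\X^{-\alpha}q^{-j}F(I)$,
$I\in\mathcal I_j$, are i.i.d.\ with distribution function $e^{-\kappa/v}$. After truncation
at $k$, their mean is asymptotic to $\kappa\log k$ and their second moment is at most
$2\kappa k$. By Chebyshev's inequality, $S(Y)\ge S(F)\ge(1-\epsilon)\kappa\log k$ with
probability tending to one, uniformly in $\X$. Outside $\mathcal B_n$, this implies
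\[
S(\xi)\ge\frac{1-2\epsilon}{1+\epsilon}\,\kappa\log k\ge(1-3\epsilon)\kappa\log k .
\]
Hence $\varphi\in\mathcal T$.

Now let $\X\in\Theta_1(\psi)$. The estimates below are uniform in $\X$. If
$\varphi_n=\beta$ and $\mathcal B_n$ does not occur, then
$S(Y)\ge(1-5\epsilon)\kappa\log k$. Put $T=(1-6\epsilon)\kappa\log k$ and
\[
b(p)=\frac1{kT}\sum_{I\in\mathcal I_j}\big(\min(q^{-j}y_I(p),k)-1\big)_+ .
\]
We have $S(Y)\le1+T\sum_{p\in\Pi}b(p)$. So for large $n$ the event just considered forces
$\sum_{p\in\Pi}b(p)>1$.

Let $z=\psi(m_j)/T$, which tends to zero. Since $a_j\le\psi(m_j)$, formula \eqref{eq:hom}
gives
\[
\int b\dd Q=\frac{a_j\log k}{T}\to0,\qquad
Q(b>v)\le Q\Big(\frac1{kT}\sum_{I\in\mathcal I_j}q^{-j}y_I>v\Big)=\frac{a_j}{Tv}\le\frac zv .
\]
If $\sum_pb(p)>1$, then one of three events occurs: some term exceeds $1-\epsilon$; two terms
exceed $z^{1/3}$; or the terms not exceeding $z^{1/3}$ add up to more than $\epsilon$. The
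first two events have probabilities at most $z/(1-\epsilon)$ and $z^{4/3}$. The sum in the
third event has mean at most $\epsilon/2$ for large $n$, and variance at most
$\int_0^{z^{1/3}}2v\,Q(b>v)\dd v\le2z^{4/3}$. So the third event has probability at most
$8z^{4/3}/\epsilon^2$. Together with \eqref{eq:jk} and \eqref{eq:bad}, this yields
\[
\limsup_{n\to\infty}\frac{e_n(\varphi,\psi)}{\psi^*(n)}
\le\frac{1-\beta}{(1-\epsilon)(1-6\epsilon)\kappa}.
\]
As $\epsilon$ is arbitrary, the proof is complete. \qed

\begin{remark}\label{rem:finite}
The proof of \eqref{eq:lb} uses the level only at the fields $\X_n+v^{1/\alpha}\Z$. Let
$\X_{n,l}$ be the mixed moving average with $W=\bbr^{\bbz^d}$, $\mu_W=\mu/N_l$ and
$f(g,k)=g(k)\one\{k\in\Bx(l)\}$, where $\mu$ is the control measure of $\X_n$. It is
finitely dependent and has the same $h_0$ as $\X_n$. Its finite-dimensional characteristic
functions converge to those of $\X_n$ as $l\to\infty$, since the proportion of translates of
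$\Bx(l)$ that contain a given finite set, among those that meet it, tends to one.

The map $x\mapsto\EE\varphi_n(x+v^{1/\alpha}\Z)$ is bounded and continuous, because $\Z$ has
a density on $\Bx(n)$. Hence
$\EE\varphi_n(\X_{n,l}+v^{1/\alpha}\Z)\to\EE\varphi_n(\X_n+v^{1/\alpha}\Z)$. The fields on
the left have $K^\alpha\ge v$. So the lower bounds of Theorem~\ref{thm:minimax} hold for
every test that satisfies \eqref{eq:unif} on finitely dependent fields.
\end{remark}

\end{document}
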